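# Near-Minimax Tracking from Noisy Gradients under Unknown Parameter Dynamics with No Stability Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly convex cost depends linearly on $p$ hidden parameters with unknown linear Gaussian dynamics. After $N$ noisy gradient queries, its minimizer must be forecast $h$ steps ahead. The known bound for this problem contains a bias that does not decay with $N$. We remove the bias using randomized queries and a Kalman filter drawn from a tempered posterior. For stationary parameters, our forecast is within order $rp\sqrt{(h+\tau)/N}$ of the forecast based on the true model, at fixed confidence and up to a logarithm. Here $r$ is the error level of the latter forecast and $\tau$ is a sensing time. The bound involves no stability margin, invertibility or controllability. We prove a matching lower bound for well-conditioned queries, and extend the upper bound to random walks and integrator chains. We also show that persistence of excitation alone allows no algorithm to remove the bias.

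## I. Introduction

A controller that loses its measurements must act on a forecast of its objective. If the dynamics of the objective are unknown, the same finite record must supply both a model and the current state. Part of the resulting error would remain even with the true model. The rest is the price of learning.

This paper quantifies that price in the setting of Tripathi, Pasqualetti and Raissi [1], where the record consists of noisy gradients. Their Theorem III.4 bounds the tracking error of a method that reconstructs the parameters on windows of length $k$ and then applies instrumental variables. It requires a Schur stable and invertible state matrix $A$, controllability, and a small-bias condition. Its learning error contains the term $k\|A-I\|+\sqrt{k\,\mathrm{tr}\,Q}$, where $Q$ is the process noise covariance. This term persists as $N\to\infty$.

**Related work.** Structured methods for time-varying optimization usually take a model of the variation as given [2], [3]. The model is learned from noiseless gradients in [4] and from noisy ones in [1]. The network extension [5] retains the bias of [1].

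The closest identification result is that of Jadbabaie, Mania, Shah and Sra [6], who estimate $A$ at rate $N^{-1/2}$ from random scalar measurements. Their bound deteriorates as the stability margin or the smallest stationary variance shrinks, and they leave less stable systems and the dependence on dimension open. Minimax estimation of partially observed autoregressions is treated in [7]. For a constant observation matrix, Kalman prediction can be learned under marginal stability [8], [9], and multi-step predictors are compared in [10]. Regression on past outputs does not carry over to our problem, because the optimal filter changes with the queries.

Our proof builds on prediction from compression, due to Han, Jiang and Wu [11] and rooted in [12]. From it we take the averaging over window lengths and the use of mutual information to pay for the forgotten past. Banks of Kalman filters go back to [13], and tempered posteriors and their Hellinger analysis to [14], [15]. The result of [11] concerns the next observation of a stationary process. Our main new step, Lemma III.3, handles a hidden state $h$ steps ahead, with horizon and sensing time entering as a sum rather than a product.

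**Contributions.** First, we bound the tracking error by that of the true Kalman forecast plus an explicit vanishing term (Theorem III.5). The bound covers every stationary model and every non-explosive model started at rest. Second, we show that the query assumption of [1] has to be changed to obtain such a result (Proposition IV.1). Third, we show that the stationary rate is minimax optimal jointly in $N,h,p,r,\tau$, up to a logarithm and, at short horizons only, a condition number of the queries (Theorem IV.2). The results are statistical: our algorithm takes polynomial time for fixed $p$, but time exponential in $p^2$.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Also, $\rho(A)$ is the spectral radius and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. For probability laws, KL is relative entropy, TV is total variation, and $\mathrm{aff}(\mathsf P,\mathsf P')=\int\sqrt{d\mathsf P\,d\mathsf P'}$. We use the standard inequality $\mathrm{TV}^2\le2(1-\mathrm{aff})$.

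## II. Problem formulation

As in [1], the cost is $f(x,\theta(t))=g(x)^\top\theta(t)$, where $g:\mathbb R^n\to\mathbb R^p$ is known and twice continuously differentiable. The parameters and gradient measurements obey

$$\theta(t+1)=\bar\theta+A(\theta(t)-\bar\theta)+w_p(t),\qquad w_p(t)\sim\mathcal N(0,Q),\tag{1}$$

$$y(t)=C(x(t))\theta(t)+w_m(t),\qquad w_m(t)\sim\mathcal N(0,R),\tag{2}$$

where $C=\partial g^\top/\partial x$ and $\theta(0)\sim\mathcal N(\bar\theta,P_0)$. The initial state and all noise vectors are independent. The quantities $A,Q,\bar\theta,P_0$ are unknown, and $R\succ0$ is known. Multiplying $y$ and $C$ by $R^{-1/2}$, we take $R=I$.

Write $P_i=\mathrm{Cov}\,\theta(i)$, and let $\mathcal D_i$ denote the queries and measurements before time $i$. Decisions at time $t=N-1+h$, $h\ge1$, may use only $\mathcal D_N$. Throughout, $N\ge2p$.

**Definition 1 (Informed forecast).** Under the true model, let

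$$\theta^\circ(t)=\mathbb E[\theta(t)\mid\mathcal D_N],\qquad\Sigma^\circ(t)=\mathrm{Cov}(\theta(t)\mid\mathcal D_N).$$

A number $r>0$ is an *error level* at horizon $h$ if $\mathbb P(\|\Sigma^\circ(t)\|>r^2)\le1/N$.

We work under three assumptions.

- **(A1)** On a known closed convex set $\Theta$, the cost $f(\cdot,\theta)$ is strongly convex and its minimizer $x^*(\theta)$ is $L_*$-Lipschitz in $\theta$.
- **(A2)** For a known $B>0$, we have $\|\bar\theta\|\le B$ and $P_i\preceq B^2I$ for $i\le3N$. Moreover, either (a) the process is stationary, or (b) $P_0=0$ and $\rho(A)\le1$.
- **(A3)** The queries are i.i.d. and independent of the initial state and the noises. They satisfy $\|C(x)\|\le M$ and $\mathbb E[C(x)^\top C(x)]\succeq\alpha I$ for some $\alpha>0$.

Gaussian parameters can leave the region of convexity, so we extend $x^*(\cdot)$ to $\mathbb R^p$ by first projecting onto $\Theta$. The extension is still $L_*$-Lipschitz. Put $x^*(t)=x^*(\theta(t))$ and $x^\circ(t)=x^*(\theta^\circ(t))$. Since $f$ is linear in $\theta$, the decision $x^\circ(t)$ minimizes the conditional expected cost whenever $\theta^\circ(t)\in\Theta$. Let $D$ be the diameter of $x^*(\Theta)$. For a ball of radius $\Delta$, as in [1], $D\le2L_*\Delta$.

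Case (a) of (A2) contains every model of [1] once $B$ is large enough, and $B$ enters our bounds only through a logarithm. Assumption (A3) needs no new query points: it holds when we sample uniformly from one window of a persistently exciting sequence.

**Definition 2 (Sensing time).** For $r>0$ and $C=C(x)$, let

$$J_r=\mathbb E\big[r^2C^\top(I+r^2CC^\top)^{-1}C\big],\qquad\tau_r=1/\lambda_{\min}(J_r).$$

The matrix inside the expectation is at most $I$. Together with (A3), this gives

$$1\le\tau_r\le\frac{1+M^2r^2}{\alpha r^2}.\tag{3}$$

**Remark 1 (Error levels).** In case (a), any $r>0$ with $r^2\ge\|P_0\|$ is an error level, and much smaller ones may exist. In case (b), fix the system and a query law with finite support. Let $S_0=\mathbb R^p$ and $S_{i+1}=A(S_i\cap\ker C(x_i))$. By (A3), we can choose $x_i$ in the support so that the dimension drops until $S_p=\{0\}$. This pattern of $p$ queries determines the next state, up to an error that depends only on the noise during the pattern. With probability at least $1-1/N$, the pattern occurs in the last $O(\log N)$ steps. Since $\|A^j\|=O(j^{p-1})$, there is an error level $r=O((h+\log N)^p)$, although $P_N$ may grow polynomially in $N$.

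## III. Estimation of the parameter model and optimal solution

The method has three stages. We build a finite bank of models, select one using a random window of recent data, and minimize the cost at its Kalman forecast. Set

$$T=2N,\qquad\Lambda=2N\lceil1+M^2B^2\rceil,\qquad K=34p^2\log\Lambda.$$

The analysis uses a *reference experiment*, which runs the true system (1)–(2) for $T$ steps from $\theta(0)\sim\mathcal N(\bar\theta,P_N)$. By (A2), its state covariances are at most $B^2I$. Expectations in Lemmas III.1 and III.3 refer to this experiment.

### A. Construction of the candidate models

A *model* $b$ is a tuple $(A,Q,\bar\theta,P_0)$. Let $\ell_{b,i}$ be its density for $y(0),\dots,y(i-1)$ given the queries. Let $\ell_i$ be the density in the reference experiment given both the queries and $\theta(0)$. All these densities are nondegenerate Gaussians, and $\ell_{b,0}=\ell_0=1$.

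We use Warren's bound [16] in the form of [17]: if $\nu\ge d$, then $\nu$ real polynomials of degree at most $\Delta_*$ in $d$ variables realize at most $(8e\Delta_*\nu/d)^d$ sign patterns in $\{-1,0,1\}^\nu$.

**Lemma III.1 (Finite bank).** There is a finite set $\mathcal B$ of models, depending only on $p,N,M,B$, such that for every system satisfying (A2), some $b^\circ\in\mathcal B$ obeys

$$\log|\mathcal B|+\mathbb E\log(\ell_T/\ell_{b^\circ,T})\le K.\tag{4}$$

*Proof.* Parametrize a model by $A$, $\bar\theta$ and square factors of $Q$ and $P_0$. This uses $d=3p^2+p$ variables. The entries of the covariance $\Gamma$ of $(\theta(0),\dots,\theta(T-1))$ are polynomials of degree at most $2T$ in these variables.

Call a model admissible if all entries of $\Gamma/B^2$ and $\bar\theta/B$ lie in $[-1,1]$. Compare each such entry with every multiple of $1/\Lambda$ in $[-1,1]$. This gives at most $6p^2\Lambda^3$ polynomials. Let $\mathcal B$ contain one model for each admissible sign pattern. Since $\Lambda\ge4$,

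$$|\mathcal B|\le(32e\Lambda^4)^d\le\Lambda^{32p^2}.$$

The reference model is admissible. Let $b^\circ$ share its pattern, so that their normalized entries differ by at most $1/\Lambda$. Given the queries, the two laws of the stacked measurements are $\mathcal N(\bar y,V)$ and $\mathcal N(\bar y',V')$, with $V,V'\succeq I$ and

$$\|V-V'\|_F\le M^2B^2pT/\Lambda\le p,\qquad\|\bar y-\bar y'\|^2\le M^2B^2pT/\Lambda^2\le p.$$

The covariance part of their KL divergence is at most its symmetrization, which equals $\frac12\|V^{-1/2}(V-V')V'^{-1/2}\|_F^2$. The divergence is therefore at most $(p^2+p)/2\le p^2$.

The expectation in (4) is the mean of this divergence plus the mutual information between $\theta(0)$ and the measurements, given the queries. Write $\theta(0)=\bar\theta+P_N^{1/2}z$ with $z$ standard normal. The centered measurements are $Oz$ plus independent Gaussian noise with covariance at least $I$. The blocks of $O$ are $C(x(i))A^iP_N^{1/2}$, and each has norm at most $MB$. So the information is at most $\frac p2\log(1+TM^2B^2)\le\frac p2\log\Lambda$. Adding the three bounds proves (4). ∎

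### B. Selection of a model

Define the tempered posterior and the Kalman forecast of model $b$ by

$$\pi_i(b)=\frac{\ell_{b,i}^{1/2}}{\sum_{b'\in\mathcal B}\ell_{b',i}^{1/2}},\qquad a_b(j|i)=\mathbb E_b[\theta(j)\mid\mathcal D_i].\tag{5}$$

Both can be computed from $\mathcal D_i$. We compare $a_b(j|i)$ with $a(j|i)=\mathbb E[\theta(j)\mid\mathcal F_i]$, where $\mathcal F_i=\sigma(\theta(0),\mathcal D_i)$, in the loss

$$\phi(u)=\min\{1,\|u\|^2/r^2\}.$$

This loss satisfies $\phi(u+v)\le2\phi(u)+2\phi(v)$. We also use that a Gaussian vector $X$ with mean $v$ has $v^\top(X-v)\ge0$ with probability at least $1/2$, and hence

$$\mathbb P(\|X\|\ge\|v\|)\ge1/2.\tag{6}$$

The next lemma needs a covariance bound for only one of the two laws. This is why our final bound depends only on the error level of the true model.

**Lemma III.2 (Separation of means).** Let $\mathsf P=\mathcal N(v,V)$ and $\mathsf P'=\mathcal N(v',V')$ be nondegenerate, with $V\preceq V_0$. Put $z=(v'-v)^\top V_0^{-1}(v'-v)$. Then $\min\{1,z\}\le18\,(1-\mathrm{aff}(\mathsf P,\mathsf P'))$.

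*Proof.* Assume $z>0$, and consider the statistic $(Y-v')^\top V_0^{-1}(v'-v)$. Under $\mathsf P'$ it is nonnegative with probability $1/2$. Under $\mathsf P$ it has mean $-z$ and variance at most $z$, so it is nonnegative with probability at most

$$\mathbb P(\mathcal N(0,1)\ge\sqrt z)\le\tfrac12-\tfrac13\min\{1,\sqrt z\}.$$

Thus $\min\{1,z\}\le9\,\mathrm{TV}^2\le18(1-\mathrm{aff})$. ∎

**Lemma III.3 (Cumulative forecast error).** Let $1\le h\le N$, and let $r$ be an error level at horizon $h$. Then

$$\sum_{m=0}^{N-1}\mathbb E\sum_b\pi_m(b)\,\phi\big(a(m+h-1|m)-a_b(m+h-1|m)\big)\le288K(h+\tau_r).\tag{7}$$

*Proof.* *(I) A bounded potential.* Let

$$W_i=\frac1{|\mathcal B|}\sum_b(\ell_{b,i}/\ell_i)^{1/2},\qquad\Phi_i=-\mathbb E\log W_i.$$

For $i<j$, the ratio $W_j/W_i$ is the $\pi_i$-average of the square roots of the conditional likelihood ratios of $y(i),\dots,y(j-1)$. Its conditional mean is an average of affinities, so it is at most one. Therefore

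$$\Phi_j-\Phi_i\ge\mathbb E[1-W_j/W_i]\ge0.\tag{8}$$

Keeping only $b^\circ$ in $W_i$, and using (4) and the monotonicity of KL in $i$, gives $\Phi_i\le K$. Hence $0=\Phi_0\le\dots\le\Phi_T\le K$.

Fix $m$ and put $j=m+h-1$. Let $\Omega\in\mathcal F_m$ be the event $\mathrm{Cov}(\theta(j)\mid\mathcal F_m)\preceq r^2I$. This covariance depends only on $A,Q$ and the queries. By the Markov property, it has the same law as $\mathrm{Cov}(\theta(t)\mid\theta(N-m),\mathcal D_N)$ in the actual experiment. Gaussian conditioning decreases covariances, so the latter is at most $\Sigma^\circ(t)$. Thus $\mathbb P(\Omega^c)\le1/N$.

*(II) One step ahead.* Let $u_b=a(j|j)-a_b(j|j)$ and $C=C(x(j))$. Given $\mathcal F_j$ and $x(j)$, the true and candidate predictive means of $y(j)$ differ by $Cu_b$. On $\Omega$, the true predictive covariance is at most $I+r^2CC^\top$. Apply Lemma III.2 with

$$z=u_b^\top C^\top(I+r^2CC^\top)^{-1}Cu_b\le\|u_b\|^2/r^2.$$

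We have $\min\{1,z\}\ge z/\max\{1,\|u_b\|^2/r^2\}$. Since $x(j)$ is independent of $\mathcal F_j$, also $\mathbb E[z\mid\mathcal F_j]\ge\|u_b\|^2/(r^2\tau_r)$. Hence $\mathbb E[\min\{1,z\}\mid\mathcal F_j]\ge\phi(u_b)/\tau_r$. Averaging over $\pi_j$ and using (8),

$$\mathbb E\Big[\mathbf 1_\Omega\sum_b\pi_j(b)\phi(u_b)\Big]\le18\tau_r(\Phi_{j+1}-\Phi_j).\tag{9}$$

*(III) From one step to $h$ steps.* Let $h\ge2$. Work on $\Omega$, condition on $\mathcal F_m$ and $x(m),\dots,x(j-1)$, and write $\mathbb E'$ for this conditional expectation. The vector $Y=(y(m),\dots,y(j-1))$ has true law $\mathsf P=\mathcal N(\bar y,V)$. Model $b$, given $\mathcal D_m$ and these queries, assigns it a law $\mathsf P_b=\mathcal N(\bar y_b,V_b)$. Put

$$\omega_b=\sqrt{d\mathsf P_b/d\mathsf P},\qquad\omega=\sum_b\pi_m(b)\omega_b=W_j/W_m,$$

$$\delta_b=1-\mathbb E'\omega_b,\qquad\beta_b=\mathbb E'[\omega_b\mathbf 1_{\omega>2}],\qquad\gamma_b=\mathbb E'[\omega_b\mathbf 1_{\omega\le2}\,\phi(u_b)].$$

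Gaussian conditioning gives $a(j|j)=a(j|m)+F(Y-\bar y)$ for a matrix $F$ with $FVF^\top\preceq r^2I$. Likewise, $a_b(j|j)$ is affine in $Y$, with $\mathsf P_b$-mean $a_b(j|m)$. So $u_b$ is Gaussian under $\mathsf P_b$, and its mean $v_b$ satisfies

$$a(j|m)-a_b(j|m)=v_b-F(\bar y_b-\bar y).\tag{10}$$

Lemma III.2 with $V_0=V$ gives $\phi(F(\bar y_b-\bar y))\le18\delta_b$.

To bound $v_b$, let $E_b=\{\|u_b\|\ge\|v_b\|\}$. By (6), $\mathsf P_b(E_b)\ge1/2$. Hence

$$\mathbb E'[\omega_b\mathbf 1_{E_b}]\ge\int_{E_b}\min\{d\mathsf P,d\mathsf P_b\}\ge\tfrac12-\sqrt{2\delta_b}\ge\tfrac14-2\delta_b.$$

It follows that $\gamma_b\ge\phi(v_b)(\frac14-2\delta_b-\beta_b)$. As $\phi\le1$, this yields $\phi(v_b)\le8\delta_b+4\beta_b+4\gamma_b$. By (10),

$$\phi\big(a(j|m)-a_b(j|m)\big)\le52\delta_b+8\beta_b+8\gamma_b.\tag{11}$$

*(IV) Changing the weights.* Let bars denote $\pi_m$-averages, so that $\bar\delta=1-\mathbb E'\omega$. Jensen's inequality gives $\mathbb E'\omega^2\le1$, and hence $\mathbb E'(\omega-1)^2\le2\bar\delta$. Since $\omega\mathbf 1_{\omega>2}\le2(\omega-1)^2$, we get $\bar\beta\le4\bar\delta$. The identity $\pi_m(b)\omega_b=\omega\,\pi_j(b)$ gives

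$$\bar\gamma\le2\,\mathbb E'\sum_b\pi_j(b)\phi(u_b).$$

By (8), (9) and (11), the $m$-th term of (7) is at most

$$\frac1N+84(\Phi_{m+h-1}-\Phi_m)+288\tau_r(\Phi_{m+h}-\Phi_{m+h-1}).$$

For $h=1$ this follows directly from (9). In the sum over $m$, each increment of $\Phi$ appears at most $h-1$ times in the middle term and at most once in the last. The total is at most $1+84(h-1)K+288\tau_rK$, which proves (7). ∎

### C. Computing the optimal solution

Let $N_0=N$ in case (a) and $N_0=\lceil N/(2p^2\log2N)\rceil$ in case (b). The second value can be used in both cases. The algorithm is as follows.

1. Draw $m$ uniformly from $\{0,\dots,N_0-1\}$, and relabel the last $m$ data points as $\mathcal D_m$.
2. Draw one model $b$ from $\pi_m$.
3. For each $t=N-1+h$, output

$$\hat\theta(t)=a_b(m+h-1|m),\qquad\hat x^*(t)=x^*(\hat\theta(t)).\tag{12}$$

The next lemma lets us compare every window with the same reference experiment.

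**Lemma III.4 (Initial law of a window).** For $m<N_0$, the law of $\theta(N-m)$ has density at most $e$ with respect to the law of $\theta(N)$.

*Proof.* In case (a) the laws coincide. In case (b), the matrices $P_i=\sum_{j<i}A^jQ(A^j)^\top$ increase with $i$ and have a common range for $i\ge p$. We take determinants and densities on that range. For $i\ge p$,

$$\tfrac12\log(\det P_{i+1}/\det P_i)$$

is the mutual information between $w_p(0)$ and $\theta(i+1)$. By data processing it is nonincreasing in $i$. So $\log\det P_i$ is concave for $i\ge p$.

Reduce $z^j$ modulo the characteristic polynomial of $A$, using Newton interpolation at the eigenvalues. These lie in the closed unit disk. The divided difference of order $l$ thus has modulus at most $\binom jl$, and the coefficients of the $l$-th Newton polynomial have absolute sum at most $2^l$. For $j<N$, we obtain $A^j=\sum_{i<p}c_{ji}A^i$ with

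$$\sum_i|c_{ji}|\le\sum_{l<p}\binom jl2^l\le(2N)^{p-1}.$$

Hence $A^jQ(A^j)^\top\preceq(2N)^{2p-2}P_p$, and $P_N\preceq(2N)^{2p}P_p$. Since $m\le N/2\le N-p$, concavity gives

$$\log\frac{\det P_N}{\det P_{N-m}}\le\frac m{N-p}\,2p^2\log2N\le2.$$

The two Gaussians have equal means, and $P_{N-m}\preceq P_N$. Their density ratio is therefore at most $(\det P_N/\det P_{N-m})^{1/2}\le e$. ∎

**Remark 2 (Computational complexity).** The bank does not depend on the data. It can be built with $\Lambda^{O(p^2)}$ arithmetic operations by sampling sign conditions [18]. Step 2 runs one Kalman filter per model. Afterwards, each decision needs one state update, one projection and one static minimization.

**Theorem III.5.** Assume (A1)–(A3). Let $1\le h\le N$ and $t=N-1+h$, and let $r$ be any error level at horizon $h$. Put

$$\varepsilon=\frac{1600K(h+\tau_r)}{N_0}.$$

The forecast (12), which does not use $r$, satisfies

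$$\mathbb E\min\{\|\hat\theta(t)-\theta^\circ(t)\|^2,r^2\}\le r^2\varepsilon.\tag{13}$$

If $\varepsilon\le\delta<1$, then with probability at least $1-\delta$,

$$\|\hat\theta(t)-\theta^\circ(t)\|\le r\sqrt{\varepsilon/\delta},\qquad\|\hat x^*(t)-x^\circ(t)\|\le L_*r\sqrt{\varepsilon/\delta}.\tag{14}$$

Moreover, $\mathbb E\|\hat x^*(t)-x^\circ(t)\|\le L_*r\sqrt\varepsilon+D\varepsilon$, and therefore

$$\mathbb E\|\hat x^*(t)-x^*(t)\|\le\underbrace{\mathbb E\|x^\circ(t)-x^*(t)\|}_{\text{error with the true model}}+\underbrace{L_*r\sqrt\varepsilon+D\varepsilon}_{\text{learning error}}.\tag{15}$$

*Proof.* Fix $m$ and let $\tilde a=\mathbb E[\theta(t)\mid\theta(N-m),\mathcal D_N]$. Given the data and the selected model, $\tilde a$ is Gaussian with mean $\theta^\circ(t)$. By (6),

$$\mathbb E[\phi(\hat\theta(t)-\theta^\circ(t))\mid m]\le2\,\mathbb E[\phi(\hat\theta(t)-\tilde a)\mid m].$$

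By the Markov property, $\tilde a$ is the function $a(m+h-1|m)$ evaluated at $\theta(N-m)$ and the window data. Given its initial state, the window has the same law as the first $m$ steps of the reference experiment. By Lemma III.4, the last expectation is at most $e$ times the $m$-th term of (7). Averaging over $m<N_0$ gives (13), because $2e\cdot288<1600$.

Markov's inequality and (A1) give (14). For the last claims, write $\phi=\phi(\hat\theta(t)-\theta^\circ(t))$. Treating $\phi<1$ and $\phi=1$ separately gives

$$\|\hat x^*(t)-x^\circ(t)\|\le L_*r\sqrt\phi+D\phi.$$

Take expectations, and apply Jensen's inequality and the triangle inequality. ∎

**Remark 3 (Comparison with [1]).** Given the queries, the first term of (15) is at most $L_*\sqrt{\mathrm{tr}\,\Sigma^\circ(t)}$. The conditional mean has the least mean square error, so this is at most $L_*$ times the root mean square error of the window estimate of [1] propagated with the true model. That error is what the anchor and process-noise terms of [1, Theorem III.4] account for.

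The other terms there, including the persistent bias, are replaced by the learning error. In case (a), by (3), its leading part is at most an absolute constant times

$$L_*\,p\sqrt{\frac{\log\Lambda}N\Big(hr^2+\frac{1+M^2r^2}\alpha\Big)}.$$

In case (b), this is multiplied by $O(p\sqrt{\log N})$. For a fixed non-explosive system, a fixed horizon and finitely many query points, Remark 1 then gives the rate $N^{-1/2}$ in (14), up to logarithms.

**Remark 4 (All horizons).** In case (a), $\|\theta^\circ(t)-\bar\theta\|_{L^2}\le\|A^hP_0^{1/2}\|_F$. The right side is nonincreasing in $h$, since $AP_0A^\top\preceq P_0$. Holding the decision fixed after horizon $h_0$ therefore adds at most $2L_*\|A^{h_0}P_0^{1/2}\|_F$ to the learning error at $h_0$. With $h_0=\lceil\log^2N\rceil$ and $D<\infty$, every fixed model of [1] has learning error $O(N^{-1/2}\log^{3/2}N)$, uniformly over all $h\ge1$.

## IV. Examples and comparisons

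Two analytical examples show the limits of any method.

### A. Alternating Queries (Persistence of Excitation Is Not Enough)

The first example uses the classical sign ambiguity of a subsampled autoregression [19].

**Proposition IV.1.** There are a query sequence and two models satisfying all hypotheses of [1, Theorem III.4] with the following property. For each $h$ there is $c_h>0$ such that, for every $N$ and every forecast, $\mathbb E\|\hat\theta(t)-\theta^\circ(t)\|\ge c_h$ under one of the two models.

*Proof.* Take $f(x,\theta)=\frac12\theta_1x^2+\frac12\theta_2(x-1)^2$, so that $C(x)=[x,\ x-1]$. Alternate the queries $1$ and $0$. The matrices $C^\top C$ then sum to $I$ over any two consecutive steps. Consider the stationary models

$$\bar\theta=(1,1),\qquad A=\pm aI,\qquad Q=(1-a^2)\sigma^2I,\qquad0<a<1.$$

Both are stable, invertible and controllable. For $k=2$, the window estimate of [1] consists of one reading of each coordinate. Its lag-two covariance is $a^2\sigma^2I=A^2P_0$. So the bias matrix $\Delta_0$ of [1] is zero, and the small-bias condition holds.

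The coordinates are independent, and each is read only at even lags. The data therefore have the same law under both signs. One coordinate was last read an odd number $h'\in\{h,h+1\}$ of steps before $t$. Its informed forecast is $1\pm a^{h'}Z$, where $Z$ is its filtered deviation at that reading. The variable $Z$ is the same function of the data in both models. It is centered Gaussian with variance at least $\sigma^4/(1+\sigma^2)$. The triangle inequality gives the claim with $c_h=a^{h+1}\sigma^2\sqrt{2/(\pi(1+\sigma^2))}$. ∎

### B. Slowly Driven Parameters (Minimax Lower Bound)

**Theorem IV.2.** There are absolute constants $c_1,c_2>0$ such that the following holds. Assume (A3), $p\ge2$ and $0<r\le B$. Put $\tau=\tau_r$, $\chi=\tau\,\mathrm{tr}(J_r)/p\ge1$, and

$$\psi=\begin{cases}h,&h\ge\tau,\\ \tau/\chi,&h<\tau.\end{cases}$$

If $N\ge c_1p(h+\tau)$, then for every possibly randomized forecast there is a stationary Schur stable model, with $\bar\theta=0$ and $P_0\preceq r^2I$, under which

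$$\mathbb P\Big(\|\hat\theta(t)-\theta^\circ(t)\|\ge c_2\,rp\sqrt{\psi/N}\Big)\ge\frac1{40}.\tag{16}$$

*Proof.* *(I) The models.* Let $\kappa\ge2000$ be an absolute constant, fixed in step (IV), and let $c_1=\kappa^2$. Set

$$q=\lfloor p/2\rfloor,\qquad\sigma=r/2,\qquad t_1=\kappa^2(h+\tau),\qquad a_1=e^{-1/t_1}.$$

Then $p\le3q$ and $N\ge qt_1$. Let $a_2=e^{-\kappa/h}$ if $h\ge\tau$, and $a_2=0$ otherwise.

Let $\xi$ and $\zeta$ be independent stationary processes in $\mathbb R^q$. Their coordinates are independent centered Gaussian first-order autoregressions with variance $\sigma^2$ and poles $a_1$ and $a_2$, respectively. For $G\in\mathbb R^{q\times q}$, define

$$\tilde\xi(j)=(1-a_2)\sum_{i\ge0}a_2^i\,\xi(j-1-i),\qquad\theta=(\xi,\theta_2),\qquad\theta_2=G\tilde\xi+\zeta,$$

with one extra zero coordinate if $p$ is odd. Then

$$\theta_2(j+1)=a_2\theta_2(j)+(1-a_2)G\xi(j)+w(j),\qquad w(j)\sim\mathcal N(0,(1-a_2^2)\sigma^2I).\tag{17}$$

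So $\theta$ is a stationary Schur stable instance of (1). If $\|G\|\le1$, its covariance is at most $3\sigma^2I\preceq r^2I$. Draw the entries of $G$ independently from $\mathcal N(0,s^2)$, where $s^2=\psi/(2\kappa N)$. Note that $s\sqrt q\le1/\kappa$.

*(II) The vector $Gu$, with $u=\xi(N-1)$, cannot be estimated well.* Put $\hat u=u/\|u\|$. Gaussian regression on $u$ gives, for $j<N$,

$$\mathbb E(\hat u^\top\xi(j))^2\le\sigma^2\big(1+qa_1^{2(N-1-j)}\big).$$

Using $N\ge qt_1$, and Jensen's inequality for the second bound,

$$\mathbb E\sum_{j=-1}^{N-2}(\hat u^\top\xi(j))^2\le2\sigma^2N,\qquad\mathbb E(\hat u^\top\tilde\xi(0))^2\le2\sigma^2.\tag{18}$$

In addition to $\mathcal D_N$, reveal the whole path of $\xi$ and the matrix $G(I-\hat u\hat u^\top)$. If $h\ge\tau$, also reveal $\theta_2(0),\dots,\theta_2(N-1)$. What remains is a Gaussian linear regression for $G\hat u$, with prior $\mathcal N(0,s^2I)$. Its posterior covariance is $(s^{-2}I+\mathcal I)^{-1}$, where $\mathcal I$ is the information matrix. We claim that $\mathbb E\,\mathrm{tr}\,\mathcal I\le q/s^2$.

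If $h\ge\tau$, the measurements add nothing to the revealed states, and (17) gives

$$\mathcal I=\sigma^{-2}\Big[(\hat u^\top\tilde\xi(0))^2+\frac{1-a_2}{1+a_2}\sum_{j=0}^{N-2}(\hat u^\top\xi(j))^2\Big]I_q.$$

The fraction equals $\tanh(\kappa/2h)\le\kappa/2h$. By (18), $\mathbb E\,\mathrm{tr}\,\mathcal I\le q(2+\kappa N/h)\le q/s^2$.

If $h<\tau$, then $\zeta$ is white. Write $C_j=C(x(j))$, and let $U_j$ consist of its columns that multiply $\theta_2$. Then

$$\mathcal I=\sum_{j=0}^{N-1}(\hat u^\top\xi(j-1))^2\,U_j^\top(I+\sigma^2U_jU_j^\top)^{-1}U_j.$$

The map $X\mapsto\mathrm{tr}(I-(I+X)^{-1})$ is monotone on positive semidefinite matrices, and $\sigma^2U_jU_j^\top\preceq r^2C_jC_j^\top$. By (18) and the independence of the queries,

$$\mathbb E\,\mathrm{tr}\,\mathcal I\le2N\,\mathrm{tr}\,J_r\le6qN/\psi\le q/s^2.$$

This proves the claim.

Markov's inequality gives $\mathrm{tr}\,\mathcal I\le4q/s^2$ with probability at least $3/4$. The Chernoff bound gives $\mathbb P(\|u\|^2<q\sigma^2/16)\le0.4$. So both $\mathrm{tr}\,\mathcal I\le4q/s^2$ and $\|u\|^2\ge q\sigma^2/16$ hold with probability at least $1/3$. On that event, the posterior covariance of $Gu$ has trace at least

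$$\frac{\|u\|^2q^2}{q/s^2+\mathrm{tr}\,\mathcal I}\ge\frac{(qs\sigma)^2}{80}.$$

Every Gaussian vector $X$, centered or not, satisfies $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. By the Paley–Zygmund inequality, $\|X\|^2\ge\frac12\mathbb E\|X\|^2$ with probability at least $1/12$. Thus every estimator $\hat v$ satisfies

$$\mathbb P(\|\hat v-Gu\|\ge qs\sigma/13)\ge1/36.\tag{19}$$

*(III) The informed forecast nearly determines $Gu$.* Fix $G$ with $\|G\|\le1$. The second block of the informed forecast is

$$\theta_2^\circ(t)=G\,\mathbb E[\tilde\xi(t)\mid\mathcal D_N]+a_2^h\,\mathbb E[\zeta(N-1)\mid\mathcal D_N].\tag{20}$$

We have $\mathbb E\|\xi(i)-\xi(j)\|^2\le2q\sigma^2|i-j|/t_1$ and $a_2/(1-a_2)\le h$. Jensen's inequality gives $\mathbb E\|\tilde\xi(t)-u\|^2\le4q\sigma^2/\kappa^2$.

Given the parameter path, the vectors $J_r^{-1}r^2C_j^\top(I+r^2C_jC_j^\top)^{-1}y(j)$ are independent with means $\theta(j)$. Their unconditional second moments are at most $r^2\,\mathrm{tr}\,J_r^{-1}\le pr^2\tau$. Average the first blocks of the last $l=\lceil\kappa\tau\rceil\le N$ of them. This estimates $u$ with mean square error at most

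$$pr^2\tau/l+2q\sigma^2l/t_1\le16q\sigma^2/\kappa.$$

The conditional mean of $u$ does at least as well. Combining the two estimates,

$$\big\|\mathbb E[\tilde\xi(t)\mid\mathcal D_N]-u\big\|_{L^2}\le6\sigma\sqrt{q/\kappa}.\tag{21}$$

The last term of (20) vanishes if $h<\tau$, so suppose $h\ge\tau$ and condition on the queries. Write the stacked measurements as $y=y_0+y_1$, where $y_1$ is the contribution of $G\tilde\xi$. The ratio of the spectral densities of $\xi$ and $\zeta$ is largest at frequency zero, where it equals

$$\frac{\tanh(\kappa/2h)}{\tanh(1/2t_1)}\le\frac{\kappa t_1}h\le2\kappa^3.$$

The filter from $\xi$ to $\tilde\xi$ has gain at most one. Both $y_0$ and $y$ contain the contribution of $\zeta$ as an independent summand. With $\eta^2=2\kappa^3\|G\|^2$, it follows that

$$\mathrm{Cov}(y_1)\preceq\eta^2\,\mathrm{Cov}(y_0),\qquad\mathrm{Cov}(y_1)\preceq\eta^2\,\mathrm{Cov}(y).\tag{22}$$

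Write $\zeta(N-1)=Zy_0+\varrho$, with $\varrho$ independent of $y_0$. The matrix $Z$ depends on the queries but not on $G$, and

$$\mathbb E[\zeta(N-1)\mid y]-Zy=\mathbb E[\varrho\mid y]-\mathbb E[Zy_1\mid y].$$

By (22), each coordinate of $Zy_1$ has $L^2$ norm at most $\eta\sigma$. Also, for every vector $v$,

$$|\mathbb E[\varrho_i\,v^\top y]|=|\mathbb E[\varrho_i\,v^\top y_1]|\le\eta\sigma\|v^\top y\|_{L^2}.$$

Since $\mathbb E[\varrho_i\mid y]$ is linear in $y$, its $L^2$ norm is at most $\eta\sigma$ too. Set $Z=0$ when $h<\tau$. In both cases, (20) and (21) now give

$$\|\theta_2^\circ(t)-a_2^hZy-Gu\|_{L^2}\le\|G\|\,\sigma\sqrt q\,\big(6\kappa^{-1/2}+3\kappa^{3/2}e^{-\kappa}\big).\tag{23}$$

*(IV) Conclusion.* The standard bound $\mathbb E\|G\|\le2s\sqrt q$ shows that $\|G\|\le2000s\sqrt q\le1$ with probability at least $0.999$. By Markov's inequality, we can fix the absolute constant $\kappa$ so large that, for every such $G$, the vector in (23) has norm at most $qs\sigma/26$ with probability at least $0.999$.

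Apply (19) to $\hat v=\hat\theta_2(t)-a_2^hZy$. With probability at least $1/36-0.002>1/40$, both $\|G\|\le1$ and $\|\hat\theta(t)-\theta^\circ(t)\|\ge qs\sigma/26$ hold. Hence some fixed $G$ with $\|G\|\le1$ satisfies (16). ∎

**Remark 5 (Sharpness).** The number $r$ is an error level for these models, and $\psi\ge(h+\tau)/(2\chi)$. Fix $\delta<1/40$ and suppose $\varepsilon\le\delta$. Then (14) and (16) show that the minimax distance to the informed forecast, over stationary models with error level $r$, is

$$rp\sqrt{(h+\tau_r)/N}$$

up to a factor $O(\sqrt{\log\Lambda})$ when $h\ge\tau_r$, and $O(\sqrt{\chi\log\Lambda})$ otherwise. Here $\chi$ is the ratio of the mean eigenvalue of $J_r$ to the smallest. In particular, the distance cannot vanish uniformly at horizons of order $N/p$. This agrees with the asymptotic theory for fully observed systems near a unit root [20].

The lower bound also applies to decisions. Take $n\ge2$ and $f=\frac12\theta_0\|x\|^2-x^\top\theta'$ with $\theta_0\equiv1$, and let $\Theta=\{1\}\times\{\|\theta'\|\le10r\sqrt n\}$. Then $x-y=\theta'-w_m$ for every query, so adaptive queries give no advantage. Theorem IV.2 applies to $\theta'$ with $C=I$ and $\chi=1$. Moreover, $x^\circ(t)$ equals the informed forecast of $\theta'$ with probability at least $0.99$. For $N\ge c_1n(h+1+r^{-2})$, every algorithm therefore has worst-case $\mathbb E\|\hat x^*(t)-x^\circ(t)\|$ at least of order $n\sqrt{(hr^2+1)/N}$.

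## V. Conclusion

With randomized queries, a minimizer driven by unknown linear Gaussian dynamics can be forecast asymptotically as well as with the true Kalman filter, without a stability margin or an identifiable model. For stationary parameters and well-conditioned queries, we determined the minimax distance to the informed forecast up to a logarithmic factor. It remains open to attain this rate in time polynomial in $p$, to close the logarithmic and conditioning gaps, and to find the optimal dependence on $p$ for systems started at rest.

## References

[1] S. Tripathi, F. Pasqualetti, and M. Raissi, "Online optimization with unknown time-varying parameters using noisy gradient measurements," *IEEE Control Systems Letters*, vol. 10, 2026. arXiv:2605.22251.

[2] A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. B. Giannakis, "Time-varying convex optimization: Time-structured algorithms and applications," *Proceedings of the IEEE*, vol. 108, 2020.

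[3] N. Bastianello, R. Carli, and S. Zampieri, "Internal model-based online optimization," *IEEE Transactions on Automatic Control*, vol. 69, 2024.

[4] S. Tripathi, A. A. Al Makdah, and F. Pasqualetti, "Online optimization with unknown time-varying parameters," *IEEE Control Systems Letters*, vol. 9, 2025.

[5] S. Tripathi and M. Raissi, "Cooperative learning of shared latent dynamics for distributed online optimization," arXiv:2611.15953, 2026.

[6] A. Jadbabaie, H. Mania, D. Shah, and S. Sra, "Time varying regression with hidden linear dynamics," arXiv:2112.14862, 2021.

[7] G. Dalle and Y. de Castro, "Minimax estimation of partially-observed vector autoregressions," arXiv:2106.09327, 2021.

[8] A. Tsiamis and G. J. Pappas, "Online learning of the Kalman filter with logarithmic regret," arXiv:2002.05141, 2020.

[9] U. Ghai, H. Lee, K. Singh, C. Zhang, and Y. Zhang, "No-regret prediction in marginally stable systems," arXiv:2002.02064, 2020.

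[10] A. Somalwar, B. D. Lee, G. J. Pappas, and N. Matni, "Statistical efficiency of single- and multi-step models for forecasting and control," arXiv:2603.23465, 2026.

[11] Y. Han, T. Jiang, and Y. Wu, "Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes," arXiv:2404.15454, 2024.

[12] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Annals of Statistics*, vol. 27, 1999.

[13] D. T. Magill, "Optimal adaptive estimation of sampled stochastic processes," *IEEE Transactions on Automatic Control*, vol. 10, 1965.

[14] S. Walker and N. L. Hjort, "On Bayesian consistency," *Journal of the Royal Statistical Society B*, vol. 63, 2001.

[15] T. Zhang, "From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *Annals of Statistics*, vol. 34, 2006.

[16] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Transactions of the American Mathematical Society*, vol. 133, 1968.

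[17] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.

[18] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006, ch. 13.

[19] F. C. Palm and T. E. Nijman, "Missing observations in the dynamic regression model," *Econometrica*, vol. 52, 1984.

[20] P. C. B. Phillips, "Impulse response and forecast error variance asymptotics in nonstationary VARs," *Journal of Econometrics*, vol. 83, 1998.
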